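# One-Against-All with Optimal Weights for Any Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weighted One-Against-All reduction turns a binary error rate ε into a multi-label error rate of about εn/(k+1), when k of the n labels are correct. We keep its binary questions, ask them in T rounds, and let the importance weights depend on earlier answers. We determine the best possible multiplier up to a factor 1+o(1) as n/k → ∞, uniformly in T ≥ 2 and k. For two rounds it is ½√(n/k). As T grows it is the solution c of (1−2/c) ln(c−1) = ln(n/k)/T. In particular, O(log n) rounds and a plurality vote give a multiplier arbitrarily close to 2. Both for fixed T and for T → ∞, a single predictor that is never told k attains the optimum for all k at once.

## Introduction

In multi-label classification an instance has a set of correct labels among n candidates, and a prediction succeeds if it lies in this set. Multiclass classification is the case of one correct label. The usual way to solve either problem with a binary learner is one-against-all: learn, for each label, whether that label is correct.

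Such a reduction can be judged by its *error ratio*, the worst-case ratio of the final error rate to the average binary error rate. For multiclass problems, plain one-against-all has ratio n−1. The Weighted One-Against-All (WOA) reduction (Beygelzimer, Langford, & Zadrozny 2005) charges more for false negatives than for false positives. This brings the ratio down to about n/2, and to about n/(k+1) with k correct labels.

The factor n remains because WOA must guard against all the wrong labels at once. After one round of training, we can see which wrong labels are dangerous on each example and move the weight to them. We determine how much this gains. Define

$$\gamma_T=\frac{(T-1)^{1-1/T}}{T},\qquad J(c)=\Big(1-\frac2c\Big)\ln(c-1),$$

and for β ≥ 1 let Ψ(β) be the solution c ≥ 2 of J(c) = ln β. Our main result (Theorem 7) is that the optimal ratio with T ≥ 2 rounds is

$$(1+o(1))\;\gamma_T\,\Psi\big((n/k)^{1/T}\big)\qquad\text{as } n/k\to\infty .$$

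The upper bounds are explicit. With 1000 classes WOA has ratio about 500. Our ratio is below 18 with two rounds, below 9 with three, and at most 3 with thirty.

The WOA theorem allows k to vary between examples and does not reveal it at test time. This feature takes work to keep, because our best way of combining many rounds depends on k. We show that the right combination can be chosen from the votes themselves, at no asymptotic cost.

Other reductions already have ratios below n/2. Error-correcting output codes (Dietterich & Bakiri 1995) achieve 4 (Guruswami & Sahai 1999). Error-correcting tournaments (Beygelzimer, Langford, & Ravikumar 2009) achieve 5.5 at logarithmic depth and approach 3 at linear depth. Their bounds even hold for regret, which we do not consider. Both methods change the binary questions.

The closest method that keeps the questions is AdaBoost.MH (Schapire & Singer 1999). Start it with half of each example's weight on the correct class (see Kégl 2014). A misclassified example then has exponential loss at least 1/√(n−1), so the standard analysis bounds the multiclass error by √(n−1)·(4ε(1−ε))^{T/2}. Our results add three things to this earlier work.

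1. The ratio approaches 2, below the constants for codes and tournaments, using only the question "is this label correct?"
2. The constants are sharp. For fixed T the boosting bound certifies a ratio of about 4n^{1/T}, which is four to eight times the optimum. For small δ it needs about twice the optimal number of rounds to reach 2+δ. Our lower bounds apply to boosting as well.
3. An example's total weight is bounded in advance, however badly it is classified. Boosting concentrates weight on noisy examples until the binary problems become unlearnable. In our ratio-(2+δ) reduction the distribution of instances never changes.

Several ingredients are borrowed. Training on the surviving candidates is the idea behind classifier cascades (Even-Zohar & Roth 2001; Viola & Jones 2001). Exponential weights on wrong labels, and their potential analysis, come from Hedge and AdaBoost.M2 (Freund & Schapire 1997). Binary boosters that preserve the instance distribution are due to Kalai & Kanade (2009) and Feldman (2010). Randomly erring classifiers are the standard obstruction in the theory of optimal boosting (Freund 1995; Mukherjee & Schapire 2013).

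After the definitions, we show that WOA is optimal among one-round multiclass reductions. We then give three weightings, compose them with Costing, and prove the matching lower bounds.

## Basic Notions

A *multi-label example* is a pair (x,Y), where x ∈ X and Y is a nonempty proper subset of [n] = {1,…,n}. We write k = |Y|. The error rate of a possibly randomized predictor on a distribution D is e_S = Pr[prediction ∉ Y].

A *T-round one-against-all reduction* learns classifiers h_1,…,h_T : X × [n] → {0,1} in order. We call the bits h_t(x,i) the *answers* on x. The reduction consists of two rules.

- The *weight rule* assigns importances w_t(i) ≥ 0, as a function of Y and the answers in rounds before t.
- The *test rule* maps all the answers to a distribution over labels.

```
1 Train (multi-label examples S, importance-weighted binary learner Learn)

for t = 1, ..., T do
    Set S_t = ∅.
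    for all (x,Y) in S and all i in [n] do
        Add (<x,i>, I(i ∈ Y), w_t(i)) to S_t.
    Set h_t = Learn(S_t).
Return h = (h_1, ..., h_T).
```

Label i has v_t(i) = Σ_{s≤t} h_s(x,i) *votes* after t rounds, and we put v = v_T. The *total weight* and the *loss* on an example are

$$W=\sum_{t,i}w_t(i),\qquad L=\sum_{t,i}w_t(i)\,I\big(h_t(x,i)\ne I(i\in Y)\big).$$

The *binary error rate* is ε(h,D) = E_D[L]/E_D[W], with 0/0 = 0. Let c\*(n,k,T) be the infimum of all c for which some T-round reduction satisfies e_S ≤ c·ε(h,D) for every h and every D with |Y| = k.

On a single example, let *err* be the probability that the test rule outputs a wrong label. We say that the weights *cover* the test rule if err ≤ L for every Y and all answers.

We use two elementary facts. First, J increases continuously from 0 to ∞ on [2,∞), and e^{J(c)}/c → 1. So Ψ is continuous and increasing, Ψ(1) = 2, and Ψ(β)/β → 1 as β → ∞. Second, for T ≥ 2,

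$$\gamma_T=\max_{z>0}\frac{z^{1-1/T}}{1+z},\tag{1}$$

with the maximum at z = T−1. Thus γ_T ≥ γ_2 = 1/2, and γ_T → 1.

## The Weighted One-Against-All Reduction

WOA is a one-round reduction. Its theorem states that e_S ≤ ε(h,D)·E_D[c(n,k)], where c(n,k) = n/(k+1) for n ≤ k²+k, and c(n,k) = (n+1)/(k+1) − k/n otherwise. For multiclass problems, no other choice of weights or test rule does better.

**Theorem 1.** (One round) *c\*(n,1,1) = c(n,1) = (n−1)/2 + (n−1)/n.*

*Proof.* WOA gives the upper bound. For the lower bound, draw the correct label uniformly and flip each of its n indicator bits independently with probability p. Let x be the resulting string, and let h read off its bits. Every nonzero weight rule has ε = p.

With probability (n−1)p − O(p²), exactly two bits are 1, and by symmetry any test rule then errs at least half the time. With probability p − O(p²), no bit is 1, and any test rule errs with probability (n−1)/n. Divide by p and let p → 0. ∎

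## Reweighted One-Against-All

Our first two weightings use the test rule of WOA, applied to the vote totals.

```
2 Plurality-Test (classifiers h, test example x)

Output a uniformly random maximizer of v(i).
```

**Few rounds.** Let R_t = {i ∉ Y : v_t(i) = t} be the wrong labels accepted in each of the first t rounds, so that |R_0| = n−k. The *survivor weights* are

$$w_t(i)=\frac1k\ \ (i\in Y),\qquad w_t(i)=\frac{\gamma_T}{T\,|R_{t-1}|}\Big(\frac{n-k}{k}\Big)^{1/T}\ \ (i\in R_{t-1}),$$

and zero for all other labels.

**Theorem 2.** (Survivor weights) *For T ≥ 2, the survivor weights cover Plurality-Test, and W ≤ γ_T((n−k)/k)^{1/T} + T.*

*Proof.* The bound on W is immediate. Let l be the total number of false negatives. They contribute l/k to L, so we may assume l < k. At least k−l correct labels then have T votes, as do exactly j = |R_T| wrong labels. If j = 0, then err = 0. Otherwise, by (1),

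$$\mathrm{err}\le\frac{j}{j+k-l}\le\frac lk+\frac{j}{j+k}\le\frac lk+\gamma_T\Big(\frac jk\Big)^{1/T}.$$

The false positives contribute

$$\gamma_T\Big(\frac{n-k}{k}\Big)^{1/T}\cdot\frac1T\sum_{t=1}^T\frac{|R_t|}{|R_{t-1}|}.$$

The product of the T ratios is j/(n−k). By the inequality of arithmetic and geometric means, this contribution is at least γ_T(j/k)^{1/T}. ∎

**Many rounds.** The additive T in Theorem 2 is the price of letting a single false negative eliminate a label. To remove it, we let labels fade gradually. For a parameter c > 2, put

$$b=b_c=(c-1)^2,\quad \lambda=\ln b,\quad \mu=\frac{b-1}{c-1},\quad A_c=\frac{c\lambda}{\lambda+\mu},\quad B_c=\frac{c\mu}{\lambda+\mu}.$$

Let π_{c,t} be the probability distribution on the wrong labels that is proportional to b^{v_{t−1}(i)}. Define the false negative and false positive rates

$$u=1-\frac1{kT}\sum_{i\in Y}v(i),\qquad f_{c,t}=\sum_{i\notin Y}\pi_{c,t}(i)h_t(x,i),\qquad f_c=\frac1T\sum_t f_{c,t}.$$

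The *exponential weights* are A_c/(kT) for i ∈ Y and B_c π_{c,t}(i)/T for i ∉ Y. They give

$$W=A_c+B_c=c,\qquad L=A_cu+B_cf_c .$$

We also need a softer test rule. Put

$$s_c(v)=\frac{b^v-1}{b^T-1},\qquad G_c(z)=\frac{(1+(b-1)z)^T-1}{b^T-1}.$$

```
3 Soft-Test (parameter c, classifiers h, test example x)

Output i with probability proportional to s_c(v(i)),
or uniformly if no label has a vote.
```

For z ∈ [0,1], G_c(z) is the expected score s_c of a label with Binomial(T,z) votes. Define the *apparent rate* F_c ∈ [0,1] by

$$n\,G_c(F_c)=\sum_{i\in[n]}s_c(v(i)).$$

Unlike u and f_c, it can be computed without knowing Y.

**Lemma 1.** *For every c > 2, every Y and all answers, the following hold.*

(a) *Σ_{i∉Y} b^{v(i)} ≤ (n−k)(1+(b−1)f_c)^T. Hence Σ_{i∉Y} s_c(v(i)) ≤ nG_c(f_c).*

(b) *If z ≥ 0 and A_c u + B_c z < 1, then e^{J(c)}(1+(b−1)z) < b^{1−u}.*

(c) *If TJ(c) ≥ ln(n/k), then F_c ≥ (1−A_c u)/B_c.*

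(d) *If z ≥ 0 and z′ > 0, then min{1, G_c(z)/G_c(z′)} ≤ z/z′.*

(e) *For z ∈ [0,1], z^T ≤ G_c(z) ≤ (z+1/b)^T. For each v ∈ {0,…,T}, s_c(v) is nonincreasing in c.*

*Proof.* (a) Round t multiplies Σ_{i∉Y} b^{v_{t−1}(i)} by exactly 1+(b−1)f_{c,t}. Bound the product of these factors by the T-th power of their mean. For the second claim, subtract n−k and divide by b^T−1.

(b) Since 1+(b−1)/c = c−1, the tangent line at z = 1/c gives

$$\ln(1+(b-1)z)\le\ln(c-1)+\mu(z-1/c).$$

Also λ(1−1/c) − ln(c−1) = J(c). Therefore

$$\lambda(1-u)-\ln(1+(b-1)z)\ \ge\ J(c)+\frac{\lambda+\mu}{c}\,(1-A_cu-B_cz)\ >\ J(c).$$

(c) The correct labels have T(1−u) votes on average. By Jensen's inequality,

$$(1+(b-1)F_c)^T=\frac1n\sum_i b^{v(i)}\ge\frac kn\,b^{T(1-u)}\ge\big(e^{-J(c)}b^{1-u}\big)^T .$$

So the conclusion of (b) fails at z = F_c, which forces A_c u + B_c F_c ≥ 1.

(d) G_c is convex and increasing, and G_c(0) = 0.

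(e) A Binomial(T,z) variable equals T with probability z^T, and s_c(T) = 1. This gives the lower bound. Adding 1 to the numerator and denominator of G_c(z) ≤ 1 gives G_c(z) ≤ ((1+(b−1)z)/b)^T ≤ (z+1/b)^T. Finally, s_c(0) = 0, and for v ≥ 1,

$$\frac1{s_c(v)}=1+\frac{\sum_{j=v}^{T-1}b^{j-v}}{\sum_{j=0}^{v-1}b^{j-v}},$$

which is nondecreasing in b. ∎

**Theorem 3.** (Exponential weights) *Let c > 2. The exponential weights, whose total is c, satisfy the following.*

(i) *They cover Plurality-Test if TJ(c) ≥ ln n, however ties are broken.*

(ii) *They give err ≤ L for Soft-Test with parameter c, on every example with TJ(c) ≥ ln(n/k).*

*Proof.* We may assume L < 1.

(i) Lemma 1(a), together with Lemma 1(b) at z = f_c, gives

$$\sum_{i\notin Y}b^{v(i)}<n\,e^{-TJ(c)}\,b^{T(1-u)}\le b^{T(1-u)}.$$

Every wrong label thus has fewer votes than the average correct label, so err = 0.

(ii) Lemma 1(c) gives F_c ≥ (1−A_c u)/B_c > 0. Parts (a) and (d) give err ≤ f_c/F_c. Hence err·(1−A_c u) ≤ B_c f_c. Since err ≤ 1, we get err ≤ A_c u + B_c f_c = L. ∎

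For example, ⌈3 log₂ n⌉ rounds suffice for c = 3. Since ln(1+δ) ≥ 2δ/(2+δ), any T ≥ (2+δ)² ln n/(2δ²) suffices for c = 2+δ.

These weights give every example importance c/T in every round. Suppose some fixed binary classifier answers all n questions correctly except on an η fraction of the examples. Then it has weighted error rate at most η in every round. So the later binary problems cannot become harder than this.

## Adapting to the Number of Correct Labels

Theorem 3(ii) benefits from a large k, but its test rule must be tuned to k. We now remove this requirement.

By Lemma 1(a), the wrong labels alone cannot push an apparent rate F_g above the corresponding false positive rate f_g. A large apparent rate therefore suggests that correct labels dominate the score, and we choose the parameter that makes it largest. This resembles the scan over thresholds in the test of Berk & Jones (1979). A small penalty makes parameters far below the right one cheap to guard against.

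Put δ = T^{−1/10} and assume δ ≤ 1/13. Consider the grid of numbers 2(1+δ)^j, for j ≥ 1. For each k, define:

- c_k, the least grid point that is at least Ψ((n/k)^{1/T});
- d_k, the least grid point d with b_d ≥ c_k/δ.

Then

$$c_k\le(1+\delta)\Psi\big((n/k)^{1/T}\big),\qquad d_k\le(1+\delta)\big(1+\sqrt{c_k/\delta}\big)\le2\sqrt{c_k/\delta}.\tag{2}$$

Let Γ consist of the grid points up to the largest of all the c_k and d_k. It depends only on n and T. Below, g ranges over Γ.

```
4 Adaptive-Test (classifiers h, test example x)

Let ĝ maximize F_g − δ/g over g in Γ.
Output Soft-Test(ĝ, h, x).
```

For an example with |Y| = k, write c = c_k, d = d_k, A = A_c, B = B_c and κ = 1−3δ. The *adaptive weights* are A/(κkT) on each correct label. On the wrong labels they are

$$w_t=\frac{B}{\kappa T}\,\pi_{d,t}+\sum_{g<d}\frac{g}{\delta T}\,\pi_{g,t}\qquad\text{if } c\ge\delta^{-7},$$

$$w_t=\frac{(1+\delta)B}{\kappa T}\sum_{g\le d}q_t(g)\,\pi_{g,t}\qquad\text{if } c<\delta^{-7}.$$

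Here q_t is the distribution on {g ≤ d} proportional to exp(δ Σ_{s<t} f_{g,s}). That is, a second copy of Hedge runs over the parameters.

**Theorem 4.** (Adaptive weights) *Let T ≥ 13^{10}. The adaptive weights cover Adaptive-Test, and for every n and k,*

$$W\le\big(1+8T^{-1/10}\big)\,\Psi\big((n/k)^{1/T}\big).$$

*Proof.* We first bound W. If c ≥ δ^{−7}, a geometric sum and (2) give

$$\sum_{g<d}g/\delta\le d/\delta^2\le2\sqrt c\,\delta^{-5/2}\le2\delta c,$$

so W ≤ c/κ + 2δc. Otherwise W ≤ (1+δ)c/κ. In both cases W ≤ (1+6δ)c, and (2) gives the stated bound.

Next we show err ≤ L. False negatives contribute Au/κ to L, so we may assume that

$$\Phi=(\kappa-Au)/B>0.$$

Because err ≤ 1, for any f ≥ 0,

$$\mathrm{err}\le f/\Phi\quad\text{implies}\quad\mathrm{err}\le(Au+Bf)/\kappa.\tag{3}$$

Lemma 1(c) and B ≤ c give F_c ≥ Φ + 3δ/c. Write F = F_ĝ. By the choice of ĝ,

$$F\ge\delta/\hat g+\Phi+2\delta/c.\tag{4}$$

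Let z = F − δ/c, so that Φ + δ/c ≤ z ≤ 1, and let a = min{ĝ,d}. We claim that

$$\mathrm{err}\le G_a(f_a)/G_a(z).\tag{5}$$

If ĝ ≤ d, this follows from Lemma 1(a) and z ≤ F. If ĝ > d, Lemma 1(a,e) bounds the total score of the wrong labels by nG_d(f_d). Since 1/b_d ≤ δ/c, Lemma 1(e) also shows that the total score of all labels is

$$nG_{\hat g}(F)\ge nF^T\ge n(z+1/b_d)^T\ge nG_d(z).$$

This proves (5).

*Case c ≥ δ^{−7}.* Here L = (Au+Bf_d)/κ + Σ_{g<d} g f_g/δ. If ĝ < d, then Lemma 1(a,d) and (4) give

$$\mathrm{err}\le f_{\hat g}/F\le\hat g f_{\hat g}/\delta\le L.$$

If ĝ ≥ d, then (5) and Lemma 1(d) give err ≤ f_d/z ≤ f_d/Φ, and (3) gives err ≤ L.

*Case c < δ^{−7}.* Put

$$f=\frac{1+\delta}{T}\sum_t\sum_{g\le d}q_t(g)f_{g,t},$$

so that L = (Au+Bf)/κ. By (3), it suffices to prove err ≤ f/Φ, and we may assume f < Φ.

Let M be the number of grid points g ≤ d. By (2), 2(1+δ)^M = d ≤ 2δ^{−4}, so M ≤ δ^{−5}. Since δ ≤ 1/13 and T = δ^{−10},

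$$\ln M\le5\ln(1/\delta)\le1/\delta\le\delta^2T/c.\tag{6}$$

For y ∈ [0,1] we have e^{δy} ≤ 1+δ(1+δ)y. So round t multiplies Σ_{g≤d} exp(δΣ_{s<t} f_{g,s}) by at most exp(δ(1+δ)Σ_g q_t(g)f_{g,t}). It follows that

$$\sum_{g\le d}e^{\delta Tf_g}\le M e^{\delta Tf}.$$

Let H(y) = e^{δTy} − 1. Subtracting M from both sides, then using the convexity of H, and then (6), we obtain

$$H(f_a)\le M\,H(f)\le\frac f\Phi\,M\,H(\Phi)\le\frac f\Phi\,H(\Phi+\delta/c)\le\frac f\Phi\,H(z).\tag{7}$$

It remains to compare G_a with H. The quotient G_a′(y)/H′(y) is a positive multiple of (1+(b_a−1)y)^{T−1}e^{−δTy}. Since b_a ≥ 1+4δ, its logarithmic derivative on [0,1] is at least

$$(T-1)(1-1/b_a)-\delta T\ge2\delta(T-1)-\delta T\ge0.$$

So G_a′/H′ is nondecreasing. As G_a(0) = H(0) = 0, the quotient G_a/H is also nondecreasing on (0,1]. By (7), f_a < z. Now (5) and (7) give

$$\mathrm{err}\le G_a(f_a)/G_a(z)\le H(f_a)/H(z)\le f/\Phi.\qquad∎$$

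## Composition with Costing

Costing (Zadrozny, Langford, & Abe 2003) removes importances by rejection sampling. For an importance-weighted distribution P, let Costing(P) have density proportional to w with respect to P. Then every classifier h satisfies

$$E_P[w\,I(h\text{ errs})]=E_P[w]\cdot e(h,\mathrm{Costing}(P)),$$

where e is the ordinary error rate.

Let Train(D) draw (x,Y) from D and (t,i) uniformly, and output (⟨x,t,i⟩, I(i∈Y), w_t(i)). Regard h_1,…,h_T as a single classifier h on these augmented instances. The identity above says that e(h, Costing(Train(D))) = ε(h,D). We obtain the following replacement for the WOA theorem.

**Theorem 5.** (Error transformation) *Let T ≥ 2. There is a T-round reduction such that, for every binary learner, every training set and every test distribution D,*

$$e_S\le e\big(h,\mathrm{Costing}(\mathrm{Train}(D))\big)\cdot E_D\big[c_T(n,|Y|)\big],$$

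*where*

$$c_T(n,k)=\min\Big\{\gamma_T\Big(\frac{n-k}{k}\Big)^{1/T}+T,\ \ \Psi\big(n^{1/T}\big)\Big\}.$$

*For T ≥ 13^{10} there is also one with c_T(n,k) = (1+8T^{−1/10}) Ψ((n/k)^{1/T}).*

*Proof.* Whenever the weights cover the test rule, e_S ≤ E[L] = ε(h,D)·E[W]. Theorems 2 and 3(i) share a test rule, so each example can use whichever weighting has the smaller bound for its k. Theorem 4 gives the second reduction. ∎

## Matching Lower Bounds

The next bounds hold even if the reduction knows k. In fact, the proofs allow the weight rule and the test rule to be chosen after D and h. They therefore apply to methods such as discrete AdaBoost.MH, which use observed error rates to set weights and voting coefficients.

**Theorem 6.** (Lower bounds) *Let m = ⌊n/k⌋ ≥ 2.*

(i) *For T ≥ 2, c\*(n,k,T) ≥ γ_T(m−1)^{1/T} − 1.*

(ii) *For T ≥ 1 and 0 < θ < 1,*

$$c^*(n,k,T)\ge\Psi\big(m^{(1-\theta)/T}\big)\Big(1-m^{-\theta/2}-\frac{8}{\theta^2\ln m}\Big).$$

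*Proof.* Choose m disjoint blocks of k labels, and let Y be a uniformly random block. In each round, all the labels of a block receive the same answer, and labels outside the blocks receive 0. The instance x is the table of answers, and h reads off its entries. To succeed, a test rule must identify the block Y.

Suppose that each answer in round t is wrong with probability at most p, conditionally on Y and the earlier rounds. The weights of round t are functions of that information, so E[L] ≤ p·E[W]. The ratio of any reduction is then at least e_S/p.

(i) Let r = ⌊((m−1)/(T−1))^{1/T}⌋. If r = 0 the claimed bound is negative, so assume r ≥ 1. The correct block is accepted in every round. In round t, exactly (T−1)r^{T−t} wrong blocks are accepted. They are chosen uniformly among those accepted in round t−1, or among all m−1 wrong blocks when t = 1. We may take p = 1/r.

Exactly T blocks are accepted in every round. The table is equally likely under each of them, and impossible under any other block. So e_S ≥ (T−1)/T, and the ratio is at least

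$$r(T-1)/T\ge\gamma_T(m-1)^{1/T}-1.$$

(ii) We use the change of measure behind the strong converse for channel coding (Wolfowitz 1957). Put c = Ψ(m^{(1−θ)/T}), p = 1/c and ρ = (1−p)/p = c−1. In every round, flip each block's correct answer independently with probability p.

Let Q be the law of the table when every block is treated as wrong. If block y is correct and gets v votes, the table has likelihood ratio Λ_y = ρ^{2v−T} with respect to Q. Here v is Binomial(T,1−p), so

$$E[\ln\Lambda_Y]=T(1-2p)\ln\rho=TJ(c)=(1-\theta)\ln m,$$

$$\mathrm{Var}[\ln\Lambda_Y]=4Tp(1-p)\ln^2\rho\le2TJ(c)\le2\ln m.$$

The variance bound uses ln ρ ≤ (ρ−1/ρ)/2 = (1−2p)/(2p(1−p)).

Let τ = m^{1−θ/2}. Chebyshev's inequality gives Pr[Λ_Y > τ] ≤ 8/(θ² ln m). If σ(y|x) is the probability that the test rule outputs a label of block y, then

$$\Pr[\text{success},\ \Lambda_Y\le\tau]=\frac1m\sum_yE_Q\big[\Lambda_y\,I(\Lambda_y\le\tau)\,\sigma(y|x)\big]\le\frac\tau m=m^{-\theta/2}.$$

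Hence e_S ≥ 1 − m^{−θ/2} − 8/(θ² ln m). Divide by p. ∎

**Theorem 7.** (The optimal ratio) *As n/k → ∞, uniformly in k and T ≥ 2,*

$$c^*(n,k,T)=(1+o(1))\,\gamma_T\,\Psi\big((n/k)^{1/T}\big).$$

*This value is attained without knowledge of k, by the reduction of Theorem 2 when T is bounded and by that of Theorem 4 when T → ∞. For each fixed c > 2, the least number of rounds that achieves ratio c is*

$$(1+o(1))\,\frac{\ln(n/k)}{(1-2/c)\ln(c-1)}.$$

*Proof.* Put β = (n/k)^{1/T} and m = ⌊n/k⌋. Take any sequence of parameters with n/k → ∞. By passing to subsequences, we may assume that T is constant or tends to infinity, and that β converges in [1,∞].

*Upper bound.* If T is constant, then β → ∞, and Theorem 2 gives ratio at most γ_Tβ + T = (1+o(1))γ_TΨ(β). If T → ∞, then γ_T → 1 and Theorem 4 applies.

*Lower bound.* If β → ∞, apply Theorem 6(i), using (m−1)^{1/T}/β → 1, Ψ(β)/β → 1 and γ_T ≥ 1/2. If β → β_0 < ∞, then T → ∞, so γ_TΨ(β) → Ψ(β_0). Theorem 6(ii) gives liminf c\* ≥ Ψ(β_0^{1−θ}) for every θ. Let θ → 0.

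*Number of rounds.* By Theorem 3(ii), ⌈ln(n/k)/J(c)⌉ rounds suffice. Conversely, fix θ ∈ (0,1/2) and suppose T ≤ (1−2θ) ln m/J(c). Theorem 6(ii) then gives

$$c^*\ge(1-o(1))\,\Psi\big(e^{J(c)(1-\theta)/(1-2\theta)}\big),$$

which exceeds c for large m. Since θ is arbitrary and ln m ∼ ln(n/k), the claim follows. ∎

## Discussion

**Summary** Changing only the importance weights between rounds lowers the error ratio of one-against-all from about n/(k+1) to γ_TΨ((n/k)^{1/T}). Asymptotically, no other weighting or test rule does better, and not knowing k costs nothing.

**Limitations** The improvement uses nT binary predictions in place of n, and Theorem 1 shows that extra rounds are unavoidable. Optimality is asymptotic in n/k. When n/k is small, WOA can still have the smaller bound. Theorems 2 and 3 have small constants, whereas the threshold on T in Theorem 4 makes it an asymptotic result. Like the WOA theorem, our bounds transform error rates and not regrets. We have not evaluated the reductions experimentally.
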